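# What Sharing Back-Up Capacity Is Worth: A Sharp Threshold at $2f$ Link Failures in Undirected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

A restorable flow lets commodities share their back-up capacity, whereas dedicated protection gives each commodity its own. We compare the two by the number of link failures they survive. We prove that every undirected network with $n$ nodes, $m$ links and arbitrary capacities has a single traffic-independent plan for dedicated protection against $f$ failures with the following property. Any traffic that could be rerouted after every set of $2f$ failures is carried by the plan within $O(f^4\log^4 n\,\log m\,\log\log n)$ times the given capacities. The plan may divide a demand into shares, and it reserves $f+1$ link-disjoint paths for each share. The number $2f$ is best possible: with $2f-1$ in its place, a factor $\Omega(n/f)$ can be necessary. For $(2f+1)$-edge-connected networks with equal capacities we obtain the factor $O(f^2\log n\log\log n)$, which for fixed $f$ is optimal up to the $\log\log n$ term.

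Keywords – **Shared and dedicated protection, multiroute flows, oblivious routing, cut condition, region growing.**

## 1 Introduction

The simplest way to protect a connection against $f$ link failures is to reserve its full bandwidth on $f+1$ disjoint paths. Recovery then requires no coordination with other connections. The price is that capacity reserved for one connection is never available to another. This is the motivation for the restorable flows of Fleischer, Meyerson, Saniee, Shepherd and Srinivasan [9], in which commodities hit by different failures use the same spare capacity. Their paper gives approximation schemes for the shared model and, in its Section 6, for the dedicated one. In both, the disjoint paths are computed beforehand.

How much stronger is the shared model? If both must survive the same failures, a ring shows that sharing can save a factor linear in the number of nodes. But a ring is disconnected by a second failure, and one may suspect that such savings require a network with no resilience to spare. We therefore ask a different question. *If the traffic can survive $q$ failures by sharing capacity, how many can it survive without sharing, given a modest increase in capacity?*

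For undirected networks and fixed $q\ge2$, with "modest" meaning polylogarithmic, the worst-case answer is exactly $\lfloor q/2\rfloor$. The positive half holds against every form of sharing, even complete rerouting of all traffic after each failure. It also holds with paths, and with a division of each demand among them, that are chosen before the traffic is known. For example, one fixed $1+1$ plan carries, with polylogarithmic overhead, every traffic matrix that could somehow be restored after all double failures.

More precisely, we prove three upper bounds on the factor by which capacities must grow to allow dedicated protection against $f$ failures. Each allows a demand to be divided among several systems of $f+1$ disjoint paths.

| Network | Traffic | Factor | Theorem |
|---|---|---|---|
| $(2f+1)$-edge-connected, equal capacities | all routable matrices | $O(f^2\log n\log\log n)$ | 4 |
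| arbitrary capacities | one matrix surviving $2f$ failures | $O(f^2\log^3 n\log m\log\log n)$ | 7 |
| arbitrary capacities | all matrices surviving $2f$ failures | $O(f^4\log^4 n\log m\log\log n)$ | 9 |

Theorem 10 shows that $2f-1$ failures are not enough, that a logarithmic factor is unavoidable, and that directed networks have no such threshold. We do not determine the best power of the logarithm for arbitrary capacities.

Section 2 defines the model and reduces the problem to one about partitions. Section 3 reviews earlier work and proves two basic lemmas. Section 4 treats equal capacities, where the role of $2f$ is easiest to see. Section 5 handles arbitrary capacities, and Section 6 removes the dependence on the traffic. Lower bounds follow in Section 7 and open questions in Section 8.

## 2 The Model

Let $G=(V,E)$ be a connected undirected graph with $n\ge3$ nodes, $m$ links and capacities $u(e)>0$. Parallel links are allowed. Fix a number of failures $f\ge1$, and put
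$$h=f+1,\qquad H=2f+1 .$$
A *traffic matrix* $d$ assigns a nonnegative demand to each unordered pair of nodes. For $X\subseteq V$, let $\delta(X)$ be the set of links with exactly one end in $X$, and let $d(X)$ be the total demand of the pairs separated by $X$.

We call $d$ *$q$-reroutable* if, after the deletion of any set of at most $q$ links, it can be routed as a multicommodity flow within the capacities. The flows for different failure sets may be unrelated. Every restoration scheme that survives $q$ failures certifies this property.

The *residual capacity* $r(X)$ is the capacity left in $\delta(X)$ after its $2f$ largest links are deleted. It is zero if $|\delta(X)|\le 2f$. We call $d$ *admissible* if
$$d(X)\le r(X)\qquad\text{for all }X\subseteq V. \tag{1}$$
Every $2f$-reroutable matrix is admissible, and (1) is all that we shall use. We may assume $2f<m$, since otherwise only the zero matrix is admissible.

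A *path system* for a pair of nodes consists of $h$ link-disjoint paths between them. A *plan* assigns a probability distribution on path systems to every pair that has one. By (1), the other pairs have no demand in an admissible matrix. The plan divides each demand according to its distribution and reserves each share in full on all $h$ paths of its system. Every share therefore survives any $f$ failures on its own reservation. For $f=1$ this is the dedicated model of [9, Section 6], with each share regarded as a commodity.

A plan has *congestion* at most $\alpha$ on a set $\mathcal D$ of matrices if it reserves at most $\alpha u(e)$ on every link $e$, for every $d\in\mathcal D$.

### 2.1 A problem about partitions

Fix a nonempty compact set $\mathcal D$ of matrices whose positive demands all have path systems. Let
$$b(S)=\max_{d\in\mathcal D}d(S).$$
Given lengths $\ell(e)>0$, put $\mathrm{Vol}=\sum_e u(e)\ell(e)$. Let $\rho(s,t)$ be the least total length of a path system for $s,t$, or $\infty$ if there is none. By Menger's theorem, having finite $\rho$ divides $V$ into equivalence classes.

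A *hierarchy* is a sequence of partitions $\mathcal P_{j_0},\dots,\mathcal P_{j_1}$ of $V$, indexed by consecutive integers and each refining the next, such that:

- $\mathcal P_{j_0}$ consists of singletons, and $\mathcal P_{j_1}$ consists of the classes just mentioned;
- any two nodes in the same part of $\mathcal P_j$ have $\rho<2^j$.

Its *cost* is $\sum_{j<j_1}2^j\sum_{S\in\mathcal P_j}b(S)$. The following reduction adapts Räcke's argument for ordinary oblivious routing [15].

**Lemma 1** *If for every choice of positive lengths there is a hierarchy of cost at most $\alpha\,\mathrm{Vol}$, then some plan has congestion at most $2\alpha$ on $\mathcal D$.*

**Proof:** Fix $\ell$ and such a hierarchy, and choose a representative node in every part. For $j<j_1$ and $S\in\mathcal P_j$, let $B_{j,S}$ be the links of a shortest path system between the representative of $S$ and that of its parent. It is empty if the two coincide. Its length is less than $2^{j+1}$.

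Suppose $\rho(s,t)<\infty$, and take the union of the sets $B_{j,S}$ for which $S$ separates $s$ from $t$. Follow the representatives upward from $s$ and from $t$ until they meet. Consecutive representatives are equal or $h$-edge-connected in this union, so the union contains a path system for $s,t$. Assign that system to the pair. For every $d\in\mathcal D$, the resulting plan reserves at most $\sum_{(j,S):\,e\in B_{j,S}}b(S)$ on link $e$.

There are finitely many plans $\pi$ that assign a single system to each pair. Let $y_\pi(e)$ be the largest reservation that $\pi$ makes on $e$ over $\mathcal D$. We have shown that
$$\min_\pi\sum_e\ell(e)y_\pi(e)\le2\alpha\sum_e\ell(e)u(e)$$
for all positive $\ell$, and hence for all nonnegative $\ell$. By the minimax theorem, some convex combination of the vectors $y_\pi$ is at most $2\alpha u$. Mix the plans with the same coefficients. ■

### 2.2 Notation

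For a family $\mathcal X$ of node sets, write $r(\mathcal X)=\sum_{X\in\mathcal X}r(X)$. The family *separates* two nodes if one of its members does. Its *atoms* are the maximal sets of nodes no two of which it separates. For $c>0$, write
$$u_c(X)=\sum_{e\in\delta(X)}\min\{u(e),c\}.$$
Two facts are immediate from the definitions.

**(F1)** If $r(X)<c$, then $u_c(X)<Hc$.

**(F2)** If $u_c(X)<Hc$, then at most $2f$ links of $\delta(X)$ have capacity $c$ or more, and the others have total capacity less than $Hc$. In particular, $r(X)<Hc$.

## 3 Cuts with a Few Free Links

Flows along systems of $h$ disjoint paths were introduced by Kishimoto [12] and are called $h$-route flows. Their maximum total value has been compared with the cost of reducing the connectivity of all demand pairs below $h$. Polylogarithmic bounds are known for $h=2$ [5, 11], for $h=3$ [13], for a single source and fixed $h$ [14], and for equal capacities and fixed $h$ [11]. Bruhn et al. [4] compare multiroute with ordinary flows for a single source and equal capacities. For arbitrary $h$ and capacities, Chuzhoy et al. [6] give bicriteria approximations relative to the optimal cut, rather than to a flow.

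Our question requires all demands to be met at once, by paths chosen without knowing them. Without failures, Räcke [15] achieves congestion $O(\log n)$. Applegate, Breslau and Cohen [1] optimize traffic-independent restoration by linear programming. We know of no earlier worst-case polylogarithmic guarantee for traffic-independent dedicated protection.

A factor of two in connectivity has appeared in related problems. It occurs in [6] and in the multiway cut algorithms of [11], both of which also truncate capacities as in Section 2.2. Closest in spirit is the theorem of Bodwin, Dinitz, Koranteng and Wang [3]. They show that $f$-fault-tolerant spanners can be light in comparison with subgraphs that preserve connectivity under $2f$ faults, but not under $2f-1$.

The two lemmas below are versions of known tools. The first is minimum cost flow duality. The second is the region growing of Seymour [17] and Even et al. [8], which Guruganesh, Sanità and Swamy [11] adapted to a separate metric for each pair. We need it for a prescribed set of radii, so we include a proof.

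### 3.1 Potentials

Fix positive lengths $\ell$. Given $\varphi:V\to[0,\sigma]$, call a link $xy$ *steep* if $|\varphi(x)-\varphi(y)|>\ell(xy)$, and *flat* otherwise. A *level* is a number $\theta\in(0,\sigma)$ that is not a value of $\varphi$. Its *level set* is $X(\theta)=\{v:\varphi(v)<\theta\}$.

**Lemma 2** *Let $\tau>0$ be finite, let $\rho(s,t)\ge\tau$, and put $\sigma=\tau/h$. There is a function $\varphi:V\to[0,\sigma]$ with $\varphi(s)=0$ and $\varphi(t)=\sigma$ such that every level set has at most $f$ steep links on its boundary.*

**Proof:** If $\rho(s,t)=\infty$, use the values $0$ and $\sigma$ on the two sides of an $s$–$t$ cut with at most $f$ links.

Otherwise, take $f$ disjoint $s$–$t$ paths of least total length. Regard them as a minimum cost flow, with each link replaced by two opposite arcs of capacity one. The residual network has no negative cycle. Let $p(v)$ be the distance from $s$ to $v$ in it.

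The value $p(t)$ is the extra cost of passing from $f$ paths to $h$. Deleting the longest path of a shortest system shows that the $f$ paths cost at most $(1-1/h)\rho(s,t)$. Hence $p(t)\ge\sigma$.

Let $\varphi$ be $p$ truncated to $[0,\sigma]$. An unused link has residual arcs in both directions, so it is flat. If a path uses the arc $xy$, then $yx$ is a residual arc of negative cost, so $\varphi(x)\le\varphi(y)$. Thus each of the $f$ paths crosses each level exactly once. ■

### 3.2 Choosing a level

For nonempty $C\subseteq V$, define
$$\mathrm{vol}(C)=\frac{|C|}{n}\mathrm{Vol}+\sum_{e\text{ inside }C}u(e)\ell(e),\qquad \Phi(C)=\mathrm{vol}(C)\ln\frac{n\,\mathrm{vol}(C)}{\mathrm{Vol}} .$$
When $C$ is split into $A$ and $B$, call $\Phi(C)-\Phi(A)-\Phi(B)$ the *gain* of the split. Since $\Phi\ge0$, the gains of any sequence of splits starting from $V$ sum to at most
$$\Phi(V)=2\,\mathrm{Vol}\,\ln(2n). \tag{2}$$
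Put $\Gamma=2\ln\log_2(2n)$.

**Lemma 3** *Let $\varphi$ be as in Lemma 2, let $C$ contain $s$ and $t$, and let $\Theta$ be a set of levels of measure at least $\omega>0$. For some $\theta\in\Theta$, the flat links between $A=C\cap X(\theta)$ and $B=C\setminus A$ have total capacity at most $\Gamma/\omega$ times the gain of this split.*

**Proof:** Place mass $\mathrm{Vol}/n$ at $\varphi(v)$ for each $v\in C$. For each link $e$ inside $C$, spread mass $u(e)\ell(e)$ uniformly between the values of $\varphi$ at its ends, using a point mass if they are equal. Let $z(\theta)$ be the fraction of the total mass $\mathrm{vol}(C)$ that lies below $\theta$.

The function $z$ is nondecreasing and piecewise linear. The masses at $s$ and $t$ keep it in $[\frac1{2n},1-\frac1{2n}]$. A flat link $e$ crossing level $\theta$ has mass density at least $u(e)$ there. Hence the flat capacity between $A$ and $B$ is at most $\mathrm{vol}(C)\,z'(\theta)$.

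Let $\eta(z)=-z\ln z-(1-z)\ln(1-z)$. We have $\mathrm{vol}(A)\le z\,\mathrm{vol}(C)$ and $\mathrm{vol}(B)\le(1-z)\mathrm{vol}(C)$. Since $y\ln(ny/\mathrm{Vol})$ increases for $y\ge\mathrm{Vol}/n$, the gain is at least $\mathrm{vol}(C)\,\eta(z(\theta))$. Finally,
$$\int_\Theta\frac{z'(\theta)}{\eta(z(\theta))}\,d\theta\;\le\;2\int_{1/(2n)}^{1/2}\frac{dz}{z\ln(1/z)}\;=\;\Gamma .$$
Thus $z'(\theta)\le(\Gamma/\omega)\,\eta(z(\theta))$ for some $\theta\in\Theta$. ■

## 4 The Equal-Capacity Problem

Lemma 3 controls the flat links that a split cuts, but says nothing about the steep ones. With equal capacities it is enough to count them. After $N$ splits there are $N+1$ parts, and at most $fN$ steep links have been cut. The average part therefore meets fewer than $2f$ of them. This is the source of the threshold.

**Theorem 4** *Let $G$ be $(2f+1)$-edge-connected, with all capacities equal. One plan has congestion $O(f^2\log n\log\log n)$ on the set of all matrices that are routable in $G$ without failures.*

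**Proof:** Scale the capacities to one, so that $b(S)\le|\delta(S)|$, and fix $\ell$. Start with the single part $V$. While some part $C$ has more than one node, take a pair in $C$ with the largest value of $\rho$, and call this value $\rho(C)$. Split $C$ by Lemmas 2 and 3, with $\tau=\rho(C)$ and all levels allowed. If $F(C)$ is the number of flat links cut, then (2) gives
$$\sum_C\rho(C)F(C)\le2h\Gamma\,\mathrm{Vol}\,\ln(2n).$$

The values $\rho(C)$ do not increase from a part to its children. Let $\mathcal P_j$ be the partition obtained by performing just the splits with $\rho(C)\ge2^j$. Over a suitable range of $j$, these partitions form a hierarchy.

Suppose $\mathcal P_j$ results from $N\ge1$ splits that cut $F_j$ flat links. Edge-connectivity gives
$$H(N+1)\le\sum_{S\in\mathcal P_j}|\delta(S)|\le2F_j+2fN .$$
Hence $N\le2F_j$, and the middle sum is at most $2HF_j$. The cost of the hierarchy is therefore at most
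$$2H\sum_j2^jF_j\le4H\sum_C\rho(C)F(C)\le8Hh\Gamma\ln(2n)\,\mathrm{Vol}.$$
Apply Lemma 1. ■

## 5 Arbitrary Capacities

With arbitrary capacities, the order of the splits matters. Let $f=2$, and join two hubs by many long paths of two large links each. We could split off the middle nodes one at a time, cutting only steep links. The hubs would then be separated at no charge, although they can exchange a great deal of admissible traffic. The count of Section 4 fails because the middle nodes have no residual capacity.

We therefore make the splits in roughly decreasing order of residual capacity. The difficulty is that this quantity varies from level to level and changes as parts shrink, while Lemma 3 needs many levels to choose from. The rank defined in the next proof meets both requirements.

**Lemma 5** *There is a number $\beta=O(f^2\log^3n\log\log n)$, at least one and depending only on $n$ and $f$, with the following property. For all positive capacities and lengths and every $\tau>0$, some family $\mathcal X$ separates every pair with $\rho\ge\tau$ and satisfies $r(\mathcal X)\le\beta\,\mathrm{Vol}/\tau$.*

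**Proof:** Put
$$\sigma=\frac\tau h,\qquad L=\lceil\log_2(2n)\rceil,\qquad \omega=\frac{\sigma}{2L+2},\qquad c_i=\frac{2^i\,\mathrm{Vol}}{\sigma n}\quad(0\le i\le L).$$
For each pair $k$ with $\rho\ge\tau$, fix a function from Lemma 2, with level sets $X_k(\theta)$. We maintain a partition of $V$, initially $\{V\}$. Such a pair is *live* while its two nodes lie in the same part.

*Ranks.* For a live pair $k$ in part $C$, define
$$g_k(\theta)=\min\{r(X):X\subseteq V,\ X\cap C=X_k(\theta)\cap C\}. \tag{3}$$
This value cannot increase as $C$ shrinks. Give level $\theta$ class $0$ if $g_k(\theta)<c_0$, class $i\in\{1,\dots,L\}$ if $c_{i-1}\le g_k(\theta)<c_i$, and class $L+1$ otherwise. Let $\mu_k(i)$ be the measure of the levels of class at least $i$.

Clearly $\mu_k(0)=\sigma$. Also, $g_k(\theta)\le r(X_k(\theta))$, which is at most the capacity of the flat links in $\delta(X_k(\theta))$. The integral of that capacity over $\theta$ is at most $\mathrm{Vol}$. Therefore
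$$\mu_k(L+1)\le\mathrm{Vol}/c_L\le\sigma/2=\sigma-(L+1)\omega. \tag{4}$$

The *rank* of $k$ is the largest $i\in\{0,\dots,L\}$ with $\mu_k(i)\ge\sigma-i\omega$. Ranks never increase. If $k$ has rank $i$, then $\mu_k(i+1)\le\sigma-(i+1)\omega$, by maximality or by (4). So the levels of class exactly $i$ have measure at least $\omega$.

*The procedure.* While a live pair exists, do the following.

1. Choose a live pair $k$ of largest rank $i$, and let $C$ be its part.
2. Apply Lemma 3 to its levels of class $i$, obtaining a level $\theta$.
3. Add to $\mathcal X$ a set attaining the minimum in (3).
4. Replace $C$ by $A=C\cap X_k(\theta)$ and $B=C\setminus A$. Call this a split of rank $i$.

There are fewer than $n$ splits, and their ranks form a nonincreasing sequence. The set added in step 3 separates all of $A$ from all of $B$. Hence the final family separates every pair with $\rho\ge\tau$. By Lemma 3 and (2), the total capacity $F$ of the flat links cut in step 4 satisfies
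$$F\le\frac{2\Gamma\,\mathrm{Vol}\,\ln(2n)}{\omega}.$$

*Counting the splits.* Both $A$ and $V\setminus B$ are candidates in (3), so $r(A)$ and $r(B)$ are at least $g_k(\theta)$. Fix $i\ge1$, and suppose that $N\ge1$ splits have rank at least $i$. They are the first $N$ splits. They leave $N+1$ parts, each created by one of them, so each of these parts has residual capacity at least $c_{i-1}$.

Every link between these parts was cut by exactly one split. Label it flat or steep according to that split. At most $fN$ links are labelled steep, so at most $2fN/H$ parts meet $H$ or more of them. More than $N/H$ parts therefore meet at most $2f$ steep links. The flat links on the boundary of such a part have capacity at least its residual capacity. Each link meets two parts, so
$$c_{i-1}N/H\le2F.$$

Consequently, the sets added at rank $i$ have total residual capacity at most $c_iN\le4HF$. Those added at rank $0$ contribute at most $nc_0=\mathrm{Vol}/\sigma$. Thus $r(\mathcal X)\le\mathrm{Vol}/\sigma+4HLF$, and we may take
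$$\beta=h\bigl(1+16HL(L+1)\Gamma\ln(2n)\bigr).$$
This proves the lemma. ■

We next combine the scales $\tau=2^j$. Truncation keeps the loss independent of the range of the capacities and lengths.

**Lemma 6** *For all positive lengths there is a hierarchy in which each $\mathcal P_j$ with $j<j_1$ consists of the atoms of a family $\mathcal Y_j$, and*
$$\sum_{j<j_1}2^j\,r(\mathcal Y_j)=O(\beta\log m)\,\mathrm{Vol}.$$

**Proof:** Choose $j_0<j_1$ so that $2^{j_0}$ is at most every value of $\rho$ on distinct nodes and $2^{j_1}$ exceeds every finite value. For $j_0\le j<j_1$, truncate the lengths at $2^j$ and the capacities at $U_j=2\beta\,\mathrm{Vol}/2^j$. Let $\mathrm{Vol}_j\le\mathrm{Vol}$ be the resulting volume. A pair with $\rho\ge2^j$ keeps this property after truncation.

Lemma 5 gives a family $\mathcal X_j$ that separates all such pairs. Its total residual capacity in the truncated network is at most $\beta\,\mathrm{Vol}_j/2^j<U_j$. So in each of its cuts, no link other than the $2f$ largest was truncated. Hence $r(\mathcal X_j)\le\beta\,\mathrm{Vol}_j/2^j$ in the original network too.

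Consider the contribution of a link $e$ to $\sum_j\mathrm{Vol}_j$, and put $y_e=u(e)\ell(e)$. The indices with $2^j\le\ell(e)$ contribute at most $2y_e$ in total, as a geometric series. The same holds for the indices with $U_j\le u(e)$. At most $1+\log_2(2\beta\,\mathrm{Vol}/y_e)$ indices remain, and each contributes at most $y_e$. By concavity of the logarithm,
$$\sum_j\mathrm{Vol}_j\le\sum_ey_e\Bigl(5+\log_2\frac{2\beta\,\mathrm{Vol}}{y_e}\Bigr)\le\bigl(5+\log_2(2\beta m)\bigr)\mathrm{Vol}=O(\log m)\,\mathrm{Vol}.$$
The last step uses $f<m$ and $n\le m+1$.

Put $\mathcal Y_j=\bigcup_{j\le i<j_1}\mathcal X_i$. The atoms of these families, followed by the classes of finite $\rho$, form a hierarchy. Moreover,
$$\sum_j2^jr(\mathcal Y_j)\le2\sum_i2^ir(\mathcal X_i)\le2\beta\sum_i\mathrm{Vol}_i ,$$
which gives the stated bound. ■

**Theorem 7** *For each admissible matrix $d$, some plan has congestion $O(f^2\log^3n\,\log m\,\log\log n)$ on $\{d\}$.*

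**Proof:** Every pair lying in different parts of $\mathcal P_j$ is separated by $\mathcal Y_j$. By (1), $\sum_{S\in\mathcal P_j}d(S)\le2r(\mathcal Y_j)$. Apply Lemmas 6 and 1. ■

## 6 Extension to Traffic-Independent Plans

Now let $\mathcal D$ be the set of all admissible matrices. The maximum defining $b(S)$ may be attained by a different matrix for each $S$. Many atoms could then each claim the residual capacity of the same cut, and the last proof no longer applies. The next lemma shows that this costs only a factor $O(f^2\log n)$.

We use the Gomory–Hu theorem [10] for a subset of the nodes (see [16, Section 15.4]). For any nonempty set $R$ of nodes in a capacitated undirected graph, there are a tree on $R$ and a partition $(Y_v)_{v\in R}$ of all the nodes, with $v\in Y_v$, that have the following property. For every tree edge $vw$, the union of the sets $Y$ on either side of that edge is a minimum $v$–$w$ cut.

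**Lemma 8** *If $\mathcal A$ is the set of atoms of a family $\mathcal X$, then*
$$\sum_{S\in\mathcal A}b(S)\le28H^2(1+\ln n)\,r(\mathcal X).$$

**Proof:** Contract each atom to a node and delete loops. Then $\mathcal X$ separates every two nodes. Put $W=r(\mathcal X)$, and list the family as $X_1,X_2,\dots$ in nonincreasing order of $r$. Give each link the weight
$$\bar u(e)=\min\Bigl\{u(e),\ \max_{i:\,e\in\delta(X_i)}r(X_i)\Bigr\}.$$
For every $X$ we have $\sum_{e\in\delta(X)}\min\{u(e),r(X)\}\le Hr(X)$. Hence the total weight is at most $HW$.

Fix $c>0$ and let $T=\{v:b(v)\ge7Hc\}$. We claim that
$$|T|\le4HW/c. \tag{5}$$
This implies that the $i$-th largest value of $b$ is at most $28H^2W/i$, and the lemma follows by summation.

Call $X_i$ *large* if $r(X_i)\ge c$, and call the atoms of the large sets *blocks*. Any two nodes of a block are separated by a set with $r<c$. By (F1), their minimum cut under the capacities $\min\{u(e),c\}$ is less than $Hc$.

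For each block $P$ meeting $T$, apply the Gomory–Hu theorem to $R=T\cap P$, in the whole contracted graph with these capacities. For $v\in T\cap P$, let $a(v)$ be the sum of the $\bar u$-weighted degrees of the nodes in $Y_v\cap P$. The sets $Y_v\cap P$ are disjoint as $v$ ranges over all of $T$, so
$$\sum_{v\in T}a(v)\le2HW.$$
At least half the nodes of any tree have degree at most two. To prove (5), it is therefore enough to show that $a(v)\ge c$ whenever $v$ has degree at most two in its tree.

Suppose instead that such a node $v$ has $a(v)<c$. Write $Y=Y_v$ and let $P$ be the block of $v$. The complement of $Y$ is the union of at most two sets $Z$ with $u_c(Z)<Hc$. Hence $u_c(Y)\le2Hc$, and by (F2) at most $4f$ links of $\delta(Y)$ have capacity $c$ or more. Call these links *heavy*. Take any admissible $d$. We bound the demand at $v$ in three parts.

*Demand to the complement of $Y$.* By (1) and (F2), each set $Z$ receives less than $Hc$. The total is at most $2Hc$.

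*Demand to $Y\setminus P$.* Every link between $Y\cap P$ and $Y\setminus P$ crosses a large set, so it has $\bar u(e)\ge\min\{u(e),c\}$. Since $a(v)<c$, these links have total capacity less than $c$. One of the sets $Y\cap P$ and $Y\setminus P$ meets at most $2f$ heavy links. That set has residual capacity at most $c+2Hc$, and it separates $v$ from $Y\setminus P$. So this demand is at most $c+2Hc$.

*Demand to $Y\cap P$.* For each node $w\ne v$, let $i(w)$ be the least index for which $X_i$ separates $w$ from $v$, and put $i(v)=\infty$. For finite $i$, let $Z_i=\{w\in Y\cap P:i(w)=i\}$. If $Z_i$ is nonempty, then $r(X_i)<c$. Both $X_i$ and $Z_i$ separate $v$ from $Z_i$, so the demand from $v$ to $Z_i$ is at most
$$\min\Bigl\{r(X_i),\sum_{e\in\delta(Z_i)}u(e)\Bigr\}\le\sum_{e\in\delta(Z_i)}\min\{u(e),r(X_i)\}. \tag{6}$$

Consider a link $e=ww'$ with $w\in Z_i$ and $w'\notin Z_i$. If $w'\notin Y$, its term in (6) is at most $\min\{u(e),c\}$. If $w'\in Y$, then $i(w')\ne i$: this holds by definition when $w'\in P$, and otherwise because $X_{i(w')}$ is large. The set with index $\min\{i,i(w')\}$ then separates $w$ from $w'$, and its residual capacity is at least $r(X_i)$. So the term is at most $\bar u(e)$. Summing (6) over $i$ gives at most $u_c(Y)+a(v)\le2Hc+c$.

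The three parts show that $b(v)\le(6H+2)c<7Hc$, since $H\ge3$. This contradicts $v\in T$ and proves (5). ■

**Theorem 9** *Every undirected network has a plan for dedicated protection against $f$ link failures whose congestion on the set of all admissible matrices is*
$$O(f^4\log^4n\,\log m\,\log\log n).$$
*In particular, this one plan meets the bound for every $2f$-reroutable matrix.*

**Proof:** For given lengths, take the hierarchy of Lemma 6. By Lemma 8, its cost is at most
$$28H^2(1+\ln n)\sum_j2^jr(\mathcal Y_j)=O(f^2\beta\log n\log m)\,\mathrm{Vol}.$$
Apply Lemma 1. ■

**Remark.** For fixed $f$ and rational capacities, the best plan for the $2f$-reroutable matrices can be computed in polynomial time by the method of Azar et al. [2]. Describe a plan by a flow of value $h$ for each pair that has a path system, with at most one unit on each link. By flow integrality, this flow dominates a convex combination of path systems. The $2f$-reroutable matrices are a projection of a linear system of size $m^{O(f)}$, so the worst matrix for a given link is found by a linear program. This provides a separation oracle for the ellipsoid method. The partitions above are needed only to bound the optimum.

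## 7 Lower Bounds

Our lower bounds hold even when the traffic is known, and for a more general kind of protection. A *private reservation* against $f$ failures gives each commodity its own capacity vector, within which its demand can be routed after any $f$ links fail. Its congestion is the least $\alpha$ for which these vectors sum to at most $\alpha u$. Every plan yields a private reservation.

**Theorem 10** *There are unit-capacity instances with the following properties.*

*(i) For all $f\ge1$ and $n\ge3$: an undirected network on $n$ nodes with a $(2f-1)$-reroutable matrix, for which every private reservation against $f$ failures has congestion at least $(n-1)/(2f)$.*

*(ii) For each fixed $q\ge1$ and infinitely many $n$: a $(q+1)$-edge-connected undirected network on $n$ nodes with a $q$-reroutable matrix, for which every private reservation against one failure has congestion $\Omega(\log n)$.*

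*(iii) For all $q\ge1$ and $n\ge3$: a directed network on $n$ nodes with $q$-reroutable traffic, for which every private reservation against one failure has congestion at least $(n-2)/q$.*

**Proof:** (i) Take a ring of $n$ spans, each consisting of $f$ parallel links, with demand $1/2$ between the ends of each span. A set of $2f-1$ failures destroys at most one span. Send that span's demand around the ring and all other demands directly. No span carries more than one unit, so the matrix is $(2f-1)$-reroutable.

To survive the loss of its own span, a commodity must reserve $1/2$ on every other span. Each span has capacity $f$ and receives reservations of at least $(n-1)/2$.

(ii) By the theorem of Erdős and Sachs [7], for fixed $q$ there are arbitrarily large $(2q+2)$-regular graphs on $N$ nodes with girth $\gamma=\Omega(\log N)$. Such a graph has a $(q+1)$-edge-connected subgraph with more than one node. Otherwise, repeatedly removing cuts of at most $q$ links would show that it has at most $q(N-1)$ links. Take this subgraph, which has $n$ nodes with $\gamma\le n\le N$, and place demand $1/(q+1)$ between the ends of each link.

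After $q$ failures the graph is still connected. Reroute the affected demands along arbitrary simple paths. No link then carries more than one unit.

To survive the loss of its own link, each commodity must reserve at least $(\gamma-1)/(q+1)$ in total. There are as many commodities as links, so the congestion is at least $(\gamma-1)/(q+1)$.

(iii) Take a source $s$, a hub $w$ and $n-2$ sinks, each with demand one from $s$. Include one arc from $s$ to each sink, $q$ parallel arcs from $s$ to $w$, and $q$ parallel arcs from $w$ to each sink. If $i$ direct arcs are among at most $q$ failures, then every parallel bundle keeps at least $i$ arcs. The affected demands can therefore pass through $w$. A private reservation, however, needs one unit from $s$ to $w$ for every sink. ■

For $f=1$, the routing in (i) is a restorable flow in the sense of [9]. So the linear gap already separates the two models of that paper, and Theorem 9 shows that it disappears for traffic that can survive one more failure. Taking $q=2f$ in (ii) shows that, for fixed $f$, Theorem 4 is optimal up to a factor $O(\log\log n)$.

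## 8 Conclusions

In undirected networks, for a fixed number of link failures and up to a polylogarithmic factor in capacity, sharing is worth a factor of two in the number of failures survived. Traffic that can be rerouted after $2f$ failures can be given dedicated protection against $f$, on disjoint paths chosen in advance, and $2f-1$ does not suffice. The two new ingredients are the ordering of splits by rank in Lemma 5 and the bound on the worst-case demands of all atoms in Lemma 8.

Several quantitative questions remain. For fixed $f$ and arbitrary capacities, the best factor lies between $\Omega(\log n)$ and the bound of Theorem 9, and we know of no example requiring more than a logarithm. We have not optimized the dependence on $f$. Finally, our counting uses the fact that a link meets only two parts of a partition. A node can be adjacent to many parts, so a threshold for node failures would need a different argument.
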